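\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}{Property}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mF}{\mathcal F}
\newcommand{\mT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pone}{\ensuremath{\mathsf{P1}}}
\newcommand{\ptwo}{\ensuremath{\mathsf{P2}}}
\newcommand{\Name}{\mathsf{Name}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\Test}{\mathsf{Test}}
\DeclareMathOperator*{\opt}{opt}

\title{On the Price of an Opponent in Turn-based Zero-sum\\ Markov Games with Smooth Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

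\begin{abstract}
We study how many samples are needed to learn the value of a discounted turn-based zero-sum game with deterministic transitions on $[0,1]^d$, when this value is only assumed to be smooth. \citet{shah2020} asked how much their AlphaGo Zero style method could gain from stronger search or a stronger supervised learner. We determine the limit and show that the opponent is responsible for it. Let $H$ be the effective horizon. When every derivative of the value is bounded independently of $H$, constant accuracy costs $H^{2+o(1)}$ samples with one player and $H^{2+d/2+o(1)}$ with two, even with two actions and known transitions. Without reward noise, the costs are $H^{o(1)}$ and $H^{d/2+o(1)}$. For a $\beta$-H\"older value and accuracy $\eps$, the two-player minimax sample complexity is $H^{2+d/\min\{\beta,2\}}\,\eps^{-(2+d/\beta)}\log(1/\eps)$, up to powers of $\log H$.
\end{abstract}

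\section{Introduction}

AlphaGo Zero \citep{silver2017} alternates between improving value estimates by tree search and generalizing them by supervised learning. \citet{shah2020} formalized this loop as the Explore-Improve-Supervise (EIS) method for turn-based zero-sum games. Their regularity assumptions concern only the solution of the game; the rewards and the transitions may be irregular. For deterministic games on $[0,1]^d$ whose value and Boltzmann policy are Lipschitz, they obtain accuracy $\eps$ from $\widetilde O(\eps^{-(d+4)})$ samples and prove a lower bound of $\widetilde\Omega(\eps^{-(d+2)})$. They ask what more powerful modules, such as neural networks, could achieve.

In regression, a more powerful learner pays off when the target has more derivatives: with $\beta$ of them, the dimension enters the rate only through $d/\beta$. One might therefore hope that a very smooth value removes the curse of dimensionality from self-play. The lower bound of \citet{shah2020} does not rule this out, since it uses a game with discount factor zero in which neither player's moves matter. We show that the hope is justified for one player and false for two.

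\medskip\noindent{\bf Our Contributions.}
Our main contribution is a family of games in which the opponent's options make the value smooth without making it easier to learn. Write $H=1/(1-\gamma)$. The games have two actions, alternating turns and known deterministic transitions. At constant accuracy they force every algorithm to examine about $H^{d/2}$ states, however smooth the value is (Theorem~\ref{thm:lower}). An EIS loop with one-step lookahead and a suitable interpolation rule matches this lower bound jointly in the horizon, the accuracy and the confidence, up to powers of $\log H$ (Theorem~\ref{thm:upper}). Hence no choice of modules can do substantially better.

We then prove that a single player faces no such barrier. For a deterministic Markov decision process (MDP) with action set $\mA$, it suffices to examine $H^{(|\mA|+1)d/\beta+o(1)}$ states (Theorem~\ref{thm:one}). For infinitely smooth values, these results identify all four horizon exponents (Theorem~\ref{thm:sep}):
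\begin{center}
\begin{tabular}{lcc}
\toprule
 & one player & two players\\
\midrule
exact rewards & $H^{o(1)}$ & $H^{d/2+o(1)}$\\
random rewards & $H^{2+o(1)}$ & $H^{2+d/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\medskip\noindent{\bf Related Work.}
With finitely many states, turn-based games have the same minimax sample complexity as MDPs, up to logarithms \citep{sidford2020}. For continuous states, \citet{chow1989} prove lower bounds in the accuracy and the horizon for Lipschitz models. \citet{belomestny2026} shows that the logarithm of the cost of one value in a Lipschitz MDP has order $\min\{d,H\}\log(H/\eps)$. The lower bounds of \citet{shah2018} and \citet{shah2020} come from nonparametric regression \citep{stone1982} and do not grow with the horizon. For higher smoothness, \citet{maran2024} attain the regression rate in MDPs whose Bellman operator preserves smoothness, with a factor exponential in the horizon.

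A second line of work assumes only that an optimal value function of an MDP is linear in known features. The TensorPlan algorithm of \citet{weisz2021b} is then polynomial for a fixed number of actions. Exponential lower bounds hold when the number of actions grows \citep{weisz2021a,weisz2022}.

\medskip\noindent{\bf Comparison with Prior Work.}
The usual nonparametric lower bound hides a smooth reward bump of height $1/H$. Such a bump has width $H^{-1/\beta}$, so the argument loses its dependence on $d$ as $\beta$ grows. Ours does not, and Theorem~\ref{thm:one} shows that no deterministic one-player construction with a fixed number of actions could replace it.

We borrow several ideas. A player who repeatedly guesses a hidden binary vector appears in \citet{weisz2022}, and \citet{belomestny2026} records actions as binary digits of the state. Letting an opponent dispute one step of an assertion is the principle of refereed games and debate \citep{feige1997,irving2018}. What we add is the use of disputes to smooth a value function. The two-player upper bound is the routine part of the paper: it combines stable value iteration \citep{gordon1995} with a Boolean sum of interpolation operators \citep{gordon1971}. The threshold $\beta=2$ is the familiar saturation order of positive approximation operators \citep{korovkin1960}. Our one-player algorithm takes its optimistic consistency test from TensorPlan. It replaces the rollouts and the tensor products, each of which costs powers of $H$, by the center-of-gravity method \citep{levin1965,newman1965} and a Ramsey argument.

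\medskip\noindent{\bf Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:game} describes the hard games, and Section~\ref{sec:props} records their properties. Section~\ref{sec:main} states the main results, and Section~\ref{sec:alg} gives the two algorithms. The appendices contain the proofs.

\section{Turn-based Games and Smooth Values}\label{sec:model}

\subsection{The Game}
The state space $\mS=[0,1]^d$ is split into known Borel sets $\mS_1$ and $\mS_2$, where the maximizer \pone{} and the minimizer \ptwo{} move, respectively. The action set $\mA$ is finite, with $|\mA|\ge2$. Action $a$ at state $s$ leads to the state $s\circ a$ and pays \pone{} a random reward in $[-1,1]$ with mean $r(s,a)$. Both maps are Borel. Let $\gamma$ be the discount factor, and assume $H=1/(1-\gamma)\ge2$. The equilibrium value $V^*$ is the unique bounded fixed point of the $\gamma$-contraction
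\[
(\mT f)(s)=\opt_{a\in\mA}\,\{r(s,a)+\gamma f(s\circ a)\},
\]
where $\opt$ means $\max$ on $\mS_1$ and $\min$ on $\mS_2$. We put $Q^*(s,a)=r(s,a)+\gamma V^*(s\circ a)$. A \emph{one-player} game has $\mS_2=\emptyset$.

\subsection{Smoothness and Sample Complexity}
For $\beta>0$, let $\ell=\lceil\beta\rceil-1$ and $b=\min\{\beta,2\}$. The H\"older norm is
\[
\|f\|_\beta=\max\Big\{\max_{|\alpha|\le\ell}\|D^\alpha f\|_\infty,\ \max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{\beta-\ell}}\Big\}.
\]
Our only structural assumption is $\|V^*\|_\beta\le L$.

An algorithm may be adaptive and randomized. A query to any pair $(s,a)$ returns $s\circ a$ and an independent sample of the reward. Let $N_2$ be the smallest query budget with which some algorithm outputs $\hat V$ satisfying
\[
\mathbb P\big(\|\hat V-V^*\|_\infty\le\eps\big)\ge1-\delta
\]
in every game with $\|V^*\|_\beta\le L$. Let $N_1$ be the same quantity for one-player games. We write $N_2^\ex$ and $N_1^\ex$ when rewards are \emph{exact}, that is, equal to their means. Unless stated otherwise, constants $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\beta$ and $|\mA|$.

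\section{The Hard Games: Name-Check-Test}\label{sec:game}

This section is informal; Appendix~\ref{app:games} gives the definition. A game may hide a secret $\theta\in\{0,1\}^n$, which encodes a grid point $p(\theta)\in\R^d$. At each moment \pone{} defends a \emph{claim}: either ``there is a secret'' or ``bit $k$ of the secret is $j$''. A true claim is worth a given stake, and a false claim is worth zero. A round consists of three kinds of moves.

{\bf Name.} Player \pone{} announces the bits of the secret one at a time. The announcements move the state to the corresponding grid point $x$.

{\bf Check.} After each announcement, \ptwo{} either accepts it, or pays the stake and disputes the announced bit. The disputed bit becomes the new claim.

{\bf Test.} After the last bit, \pone{} receives a tiny hidden reward if the claim is true and $x$ is close to $p(\theta)$. This is the only reward that depends on $\theta$. Then \ptwo{} either restarts the round, or pays the stake and settles a side bet whose value is a fixed smooth bump centered at $p(\theta)$. The bet is settled by naming and checking the bits once more.

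The hidden reward only has to offset one round of discounting, so its size is about $n/H$ times the stake. If \ptwo{} always accepted and restarted, the value at the test would be flat, with a narrow spike at $p(\theta)$. The side bet lets \ptwo{} lower the value everywhere else, until the spike is just the tip of the smooth bump. A tip of height $1/H$ on a parabola has width $H^{-1/2}$, which leaves room for about $H^{d/2}$ secrets. The construction is circular, because side bets rely on claims and claims rely on side bets. Discounting makes its value unique.

\section{Properties of the Hard Games}\label{sec:props}

Fix an integer $m\ge1$, reals $0<\omega\le B\le1/8$, and $\rho>0$ such that $1/\rho$ is an even integer. Here $B$ is the main stake and $\omega$ is the size of a side bet. Put
\[
n=dm,\qquad \eta=\big(2^{m+1}\sqrt d\,\big)^{-b},\qquad \Delta=2\omega\eta,\qquad M=\rho^{-d}/2.
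\]
The state space contains $M$ disjoint \emph{blocks}. Block $i$ carries a parameter $\theta^i\in\Theta=\{0,1\}^n\cup\{\bot\}$, where $\bot$ means that the block has no secret.

\begin{property}[Concealment]\label{p:hide}
All mean rewards lie in $[0,1/2]$ and vanish outside the blocks. In block $i$ they equal $r_0(s,a)+E_{\theta^i}(s)$, where $r_0$ does not depend on the parameters, $E_\bot=0$, and $0\le E_\theta\le\Delta$. At each state, $E_\theta(s)>0$ for at most one $\theta$.
\end{property}

\begin{property}[Separation]\label{p:sep}
Block $i$ contains a fixed state at which $V^*$ equals $0$ if $\theta^i=\bot$, and $B$ otherwise.
\end{property}

\begin{property}[Smoothness]\label{p:smooth}
We have $\|V^*\|_\beta\le C\rho^{-\beta}(B+\omega n^{2\beta/d})$. If $\beta\ge1$, the same expression bounds the Lipschitz constant of each $Q^*(\cdot,a)$, and $Q^*$ vanishes near the interface between $\mS_1$ and $\mS_2$.
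\end{property}

\begin{prop}\label{prop:games}
Suppose that
\begin{equation}\label{eq:cond}
(8n+4)B\le\omega\eta H.
\end{equation}
Then there is a family of two-action games, indexed by $\Theta^M$, with Properties~\ref{p:hide}--\ref{p:smooth}. All of them have $\mS_1=\{s:s_1\le1/2\}$ and the same transition map, under which the players alternate. The family depends on $\beta$ only through $b$.
\end{prop}

For $\beta\ge1$, the second part of Property~\ref{p:smooth} makes the optimal Boltzmann policy Lipschitz. The games then satisfy all the regularity assumptions of \citet{shah2020}.

\section{Main Results: Minimax Rates and the Price of an Opponent}\label{sec:main}

\subsection{Two Players}
The number of states that must be examined is governed by
\[
G=H^{d/b}\,(L/\eps)^{d/\beta}.
\]

\begin{thm}\label{thm:lower}
There is a constant $C$ such that, for $H\ge C$, $\eps\le\min\{1,L\}/C$ and $\delta\le1/10$,
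\[
N_2^\ex\gtrsim\frac{G}{(\log H)^{(d+2\beta)/b}},\qquad
N_2\gtrsim\frac{G}{(\log H)^{2+(d+2\beta)/b}}\cdot\frac{H^2}{\eps^2}\log\frac{L}{\eps\delta}.
\]
These bounds hold even if there are two actions, the players alternate, and the transitions are known.
\end{thm}

\begin{thm}\label{thm:upper}
For $\eps\le\min\{1,L\}$ and $\delta\in(0,1)$,
\[
N_2^\ex\lesssim G,\qquad N_2\lesssim G\cdot\frac{H^2}{\eps^2}\log\frac{HL}{\eps\delta}.
\]
\end{thm}

The two theorems agree up to a power of $\log H$. Every additional derivative improves the exponent of $1/\eps$, but the exponent of $H$ stops improving after the second derivative.

\subsection{One Player}

\begin{thm}\label{thm:one}
Fix $d,\beta,|\mA|,L,\eps$ and $\delta$. As $H\to\infty$,
\[
N_1^\ex\le H^{(|\mA|+1)d/\beta+o(1)},\qquad N_1\le H^{2+(|\mA|+1)d/\beta+o(1)}.
\]
\end{thm}

With two actions, one player is thus polynomially cheaper than two as soon as $\beta>6$, in every dimension. For infinitely smooth values the comparison is exact.

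\begin{thm}\label{thm:sep}
For each $d$ there are finite numbers $L_1,L_2,\dots$ with the following property. Define the four complexities over the games that satisfy $\|V^*\|_k\le L_k$ for every integer $k\ge1$. Fix $|\mA|\ge2$, $\eps\le1/24$ and $\delta\le1/10$. As $H\to\infty$,
\[
N_1^\ex=H^{o(1)},\qquad N_2^\ex=H^{d/2+o(1)},\qquad N_1=H^{2+o(1)},\qquad N_2=H^{2+d/2+o(1)}.
\]
\end{thm}

\section{Algorithms: Attaining the Upper Bounds}\label{sec:alg}

\subsection{Two Players: An EIS Loop}\label{sec:alg2}
Let $C_1$ be a large constant and $m_1=\lceil(C_1L/\eps)^{1/\beta}\rceil$. Let $m_2$ be the least multiple of $\max\{\ell,1\}$ that is at least $(C_1H)^{1/b}$.

{\bf Exploration Module: A Fixed Grid.} Let $X\subset\mS$ be the regular grid of mesh $1/(m_1m_2)$, so that $|X|\lesssim G$. Query each pair in $X\times\mA$ until its empirical reward $\hat r$ is accurate to $\eps/(16H)$ with the required confidence. All iterations reuse these samples.

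{\bf Improvement Module: One-step Lookahead.} For $s\in X$, compute $(\hat\mT f)(s)=\opt_a\{\hat r(s,a)+\gamma f(s\circ a)\}$.

{\bf Supervised Learning Module: Corrected Interpolation.} For data $y:X\to\R$, let $Iy$ be the piecewise multilinear interpolant. If $\beta\le2$, set $\Pi=I$. If $\beta>2$, divide $\mS$ into cubic cells of side $1/m_1$. On each cell, let $Py$ be the polynomial of degree $\ell$ in each variable that interpolates $y$ at the $(\ell+1)^d$ equally spaced nodes of the cell; these nodes belong to $X$. On that cell, set
\[
\Pi y=Iy+Py-IPy.
\]
Starting from $V_0=0$, perform $\lceil2H\log(2H/\eps)\rceil$ iterations of $V_t=\Pi\hat\mT V_{t-1}$.

\subsection{One Player: Optimism with Cutting Planes}\label{sec:alg1}
The ball $\mF=\{f:\|f\|_\beta\le L\}$ is equicontinuous, and compact in the uniform norm. To estimate $V^*$ uniformly, it therefore suffices to estimate it on a finite net whose size does not depend on $H$. After changing $\eps$ and $\delta$ by factors independent of $H$, we may consider a single state $s_0$.

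Fix $\nu\in(0,1)$ and put $\zeta=H^{-1-\nu}$. Partition $\mS$ into $D\lesssim1+(L/\zeta)^{d/\beta}$ equal cubic cells, so that each $f\in\mF$ is uniformly within $\zeta$ of its piecewise Taylor polynomial $\bar f$ of degree $\ell$, expanded at the lowest corner of each cell. Identify a piecewise polynomial with its coefficient vector in $\R^{\kappa D}$, where $\kappa=\binom{\ell+d}{d}$, using monomials in coordinates that rescale each cell to $[0,1]^d$. The coefficients of $\bar f$ lie in $[-L,L]$.

To \emph{probe} a state $s$ is to observe its successors and estimate each $r(s,a)$ to within $\zeta$ by an empirical mean $\hat r(s,a)$. A probe defines the \emph{slacks}
\[
\Lambda_{s,a}(f)=f(s)-\hat r(s,a)-\gamma f(s\circ a).
\]
The algorithm keeps a list of probes, initially empty, and a convex body $K$, initially $[-L-1,L+1]^{\kappa D}$. It repeats the following round until it has made $J=\lceil3\kappa D\log(\kappa(L+1)/\zeta)\rceil$ cuts. It then outputs the last value of $f(s_0)$.

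\emph{Step 1.} Choose $f\in\mF$ to maximize $f(s_0)$, subject to $\min_a|\Lambda_{s,a}(f)|\le\zeta$ for every listed probe. If no such $f$ exists, stop and output $0$. Let $g$ be the centroid of $K$.

\emph{Step 2.} If $g(s_0)\ge f(s_0)-\eps/2$, cut $K$ down to $\{g'\in K:g'(s_0)\le g(s_0)\}$ and end the round.

\emph{Step 3.} Otherwise, probe a state $s$ with $(f-g)(s)\ge\sup(f-g)-\zeta$. If some action has $\Lambda_{s,a}(g)\le-5\zeta$, cut $K$ down to $\{g'\in K:\Lambda_{s,a}(g')\ge\Lambda_{s,a}(g)\}$. If none does, append the probe to the list.

The cut in Step 3 is where the absence of \ptwo{} matters: with one player, $V^*(s)\ge r(s,a)+\gamma V^*(s\circ a)$ holds for every action.

\section{Conclusion}

We have determined, up to powers of $\log H$, the cost of learning a smooth value in the setting of \citet{shah2020}. Stronger modules can recover the regression rate in the accuracy. They cannot remove a factor of $H^{d/2}$, which is absent for one player when the value is smooth enough. We have not determined the one-player exponent for finite $\beta>2$; in particular, our results give no separation for $2<\beta\le2(|\mA|+1)$. Our one-player algorithm is also efficient only in its use of samples. Both points deserve further study.

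\begin{thebibliography}{99}\small
\bibitem[Belomestny(2026)]{belomestny2026} D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
\bibitem[Chow and Tsitsiklis(1989)]{chow1989} C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. \emph{Journal of Complexity}, 5(4), 1989.
\bibitem[Feige and Kilian(1997)]{feige1997} U. Feige and J. Kilian. Making games short. In \emph{STOC}, 1997.
\bibitem[Gordon(1995)]{gordon1995} G. J. Gordon. Stable function approximation in dynamic programming. In \emph{ICML}, 1995.
\bibitem[Gordon(1971)]{gordon1971} W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM Journal on Numerical Analysis}, 8(1), 1971.
\bibitem[Gr\"unbaum(1960)]{grunbaum1960} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.
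\bibitem[Irving et~al.(2018)]{irving2018} G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
\bibitem[Korovkin(1960)]{korovkin1960} P. P. Korovkin. \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, 1960.
\bibitem[Levin(1965)]{levin1965} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.
\bibitem[Maran et~al.(2024)]{maran2024} D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. In \emph{COLT}, 2024.
\bibitem[Newman(1965)]{newman1965} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{Journal of the ACM}, 12(3), 1965.
\bibitem[Russo and Van~Roy(2013)]{russo2013} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.
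\bibitem[Shah and Xie(2018)]{shah2018} D. Shah and Q. Xie. Q-learning with nearest neighbors. In \emph{NeurIPS}, 2018.
\bibitem[Shah et~al.(2020)]{shah2020} D. Shah, V. Somani, Q. Xie, and Z. Xu. On reinforcement learning for turn-based zero-sum Markov games. arXiv:2002.10620, 2020.
\bibitem[Sidford et~al.(2020)]{sidford2020} A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. In \emph{AISTATS}, 2020.
\bibitem[Silver et~al.(2017)]{silver2017} D. Silver et al. Mastering the game of Go without human knowledge. \emph{Nature}, 550, 2017.
\bibitem[Stone(1982)]{stone1982} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10(4), 1982.
\bibitem[Weisz et~al.(2021a)]{weisz2021a} G. Weisz, P. Amortila, and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.
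\bibitem[Weisz et~al.(2021b)]{weisz2021b} G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In \emph{COLT}, 2021.
\bibitem[Weisz et~al.(2022)]{weisz2022} G. Weisz, C. Szepesv\'ari, and A. Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In \emph{ALT}, 2022.
\end{thebibliography}

\appendix

\section{Preliminary Facts}\label{app:facts}

{\bf H\"older norms.} For functions on $\R^d$ and $0<\sigma\le1$, we have $\|f(\cdot/\sigma)\|_\beta\le\sigma^{-\beta}\|f\|_\beta$. If finitely many $f_i$ have disjoint supports, then $\|\sum_if_i\|_\beta\le2\max_i\|f_i\|_\beta$, since any two points meet at most two supports.

{\bf Divergence bounds.} Two laws on $\{-1,1\}$ with means $\mu,\mu'\in[0,1/2]$ have KL divergence at most their $\chi^2$ divergence, which is at most $\frac43(\mu-\mu')^2$. For any two laws $P,P'$ and any event $A$, data processing gives
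\begin{equation}\label{eq:dp}
\KL(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2.
\end{equation}

{\bf Gr\"unbaum's inequality} \citep{grunbaum1960}. A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

{\bf Ramsey's theorem.} For all integers $q$ and $R$, every $q$-coloring of the pairs of a sufficiently large finite set admits $R$ elements all of whose pairs have the same color.

\section{Proof of Proposition~\ref{prop:games}}\label{app:games}

We build one block with parameter $\theta\in\Theta$. We first prescribe the value functions and then find transitions and rewards that produce them. Put $T=4n+2$. By \eqref{eq:cond}, $\gamma^T\ge1-T/H\ge1/2$. For $0\le B'\le B$, the same condition gives $\gamma^T(B'+\omega)\ge B'+\omega-2TB/H\ge B'+\omega(1-\eta)$. Thus
\begin{equation}\label{eq:room}
\gamma^{-T}\le2,\qquad \gamma^{-T}\big(B'+\omega(1-\eta)\big)\le B'+\omega\quad\text{for }0\le B'\le B.
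\end{equation}

\medskip\noindent{\bf Step 1. Claims and stages.}
Let $u_1,\dots,u_n$ list the vectors $2^{-l}e_i/\sqrt d$ for $1\le i\le d$ and $1\le l\le m$, where $e_i$ are the standard basis vectors. Every sum of a subset of them has norm less than $1$. For $\theta\in\{0,1\}^n$ put $p(\theta)=\sum_k\theta_ku_k$. These points are at mutual distance at least $2^{-m}/\sqrt d=2\eta^{1/b}$.

Fix a $C^\infty$ function $\psi:\R^d\to[0,1]$, supported in $\{|x|<1\}$, with $\psi(0)=1$. Define
\[
\varphi(x)=\psi(x)(1-|x|^b).
\]
Then $0\le\varphi\le1$, $\varphi(0)=1$ and $\|\varphi\|_\beta\le C$. For $\beta\ge2$, the function $\varphi$ is $C^\infty$.

There are $2n+1$ \emph{claims}. The claim $\star$ says that $\theta\ne\bot$. For $1\le k\le n$ and $j\in\{0,1\}$, the claim $(k,j)$ says that $\theta\ne\bot$ and $\theta_k=j$. Write $[c]\in\{0,1\}$ for the truth value of a claim $c$; it is a function of $\theta$. The stakes are $B_\star=B$ and $B_{(k,j)}=\omega$. One further symbol $\diamond$, which is not a claim, labels the settlement of the side bet. It has $[\diamond]=[\star]$ and $B_\diamond=0$. For $0\le k\le n$, define
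\[
\varphi^c_k(x)=\varphi\Big(x-\sum_{i\le k}\theta_iu_i\Big)\ \text{ for a claim }c,\qquad
\varphi^\diamond_k(x)=\varphi\Big(x-\sum_{i>k}\theta_iu_i\Big).
\]
When $\theta=\bot$, both sums are taken to be zero. All these functions vanish for $|x|\ge2$.

Each \emph{stage} below has an owner, a time $t$, and three functions $v,q_0,q_1$ of $(x,\theta)$. Let $t_c=0$ for a claim $c$, and $t_\diamond=2n+2$. The first two kinds of stage exist for each claim $c$ and for $c=\diamond$, with $1\le k\le n$ and $j\in\{0,1\}$. The last two exist only for claims.
\begin{itemize}
\item $\Name(c,k)$ has owner \pone{} and time $t_c+2k-2$:
\[
v=[c]\big(B_c+\omega\varphi^c_{k-1}\big),\qquad q_a=[c]\big(B_c+\omega[k,a]\varphi^c_{k-1}\big)\quad(a=0,1).
\]
\item $\Chk(c,k,j)$ has owner \ptwo{} and time $t_c+2k-1$:
\[
v=[c]\big(B_c+\omega[k,j]\varphi^c_k\big),\qquad q_0=[c]\big(B_c+\omega\varphi^c_k\big),\qquad q_1=B_c+\omega[k,j].
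\]
\item $\Wait(c)$, which only keeps the turns alternating, has owner \pone{} and time $2n$:
\[
v=q_0=q_1=[c]\big(B_c+\omega\varphi^c_n\big).
\]
\item $\Test(c)$ has owner \ptwo{} and time $2n+1$:
\[
v=[c]\big(B_c+\omega\varphi^c_n\big),\qquad q_0=[c]\big(B_c+\omega(1-\eta)\big),\qquad q_1=B_c+\omega[\star]\varphi^c_n.
\]
\end{itemize}
There are at most $18n^2$ stages, and all times are at most $T-1$. We claim that
\begin{equation}\label{eq:defect}
v-\opt\{q_0,q_1\}=
\begin{cases}
\omega[c]\big(\varphi(x-p(\theta))-1+\eta\big)_+&\text{at }\Test(c)\text{, if }\theta\ne\bot,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
If $[c]=0$, then $v=q_0=0$, while $q_1=0$ at stages of \pone{} and $q_1\ge0$ at stages of \ptwo. So suppose $[c]=1$, which implies $\theta\ne\bot$. At $\Name(c,k)$, exactly one of $[k,0]$ and $[k,1]$ equals $1$, and $\varphi\ge0$. At $\Chk(c,k,j)$, we have $\min\{\varphi^c_k,[k,j]\}=[k,j]\varphi^c_k$. At $\Test(c)$, the difference is $\omega(\varphi^c_n-\min\{1-\eta,\varphi^c_n\})$. This proves \eqref{eq:defect}.

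\medskip\noindent{\bf Step 2. Placing the stages in the cube.}
A block consists of two open cubes of the regular partition of $\mS$ with side $\rho$, one in $\mS_1$ and one in $\mS_2$. Rescale each of them to $(0,1)^d$. Fix a $C^\infty$ function $w$ with values in $[0,1]$ and compact support in $(0,1)^d$. Choose it equal to $1$ on a closed subcube $U_1\subset(0,1)^d$ and to $0$ on another closed subcube $U_0\subset(0,1)^d$.

Give each stage a closed ball, its \emph{patch}, in its owner's cube. The patches are disjoint and have a common radius $\asymp n^{-2/d}$. Those with $c=\star$ lie in $U_1$, and the others lie in $U_0$. On a patch, use the centered coordinate $x$, scaled so that the patch is $\{|x|\le3\}$. Call $\{|x|<2\}$ its \emph{core} and the rest its \emph{ring}. Fix a $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals $1$ on $\{|x|\le2\}$ and is supported in $\{|x|<3\}$.

Define the background functions
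\[
v^{\rm bg}=q_0^{\rm bg}=[\star]Bw,\qquad
q_1^{\rm bg}=\begin{cases}[\star]Bw&\text{in the cube of \pone},\\ Bw&\text{in the cube of \ptwo}.\end{cases}
\]
We define $V_\theta$, $Q_\theta(\cdot,0)$ and $Q_\theta(\cdot,1)$ from $f=v$, $q_0$ and $q_1$, respectively. Each equals $f^{\rm bg}$ off the patches, and
\begin{equation}\label{eq:glue}
\chi\,\gamma^{-t}f+(1-\chi)f^{\rm bg}
\end{equation}
on the patch of a stage with time $t$. Let $E_\theta=V_\theta-\opt_aQ_\theta(\cdot,a)$.

If $\theta\ne\bot$, the three background functions coincide. Hence $E_\theta$ is zero off the patches, and on a patch it is $\chi\gamma^{-t}$ times the quantity in \eqref{eq:defect}. If $\theta=\bot$, then $V_\theta=Q_\theta(\cdot,0)=0$, while $Q_\theta(\cdot,1)$ is zero for \pone{} and nonnegative for \ptwo. Hence $E_\bot=0$. In all cases $0\le E_\theta\le2\omega\eta=\Delta$. Moreover, $E_\theta>0$ requires a test patch and $|x-p(\theta)|<\eta^{1/b}$. At a given state, this holds for at most one $\theta$.

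\medskip\noindent{\bf Step 3. Transitions that do not depend on the secret.}

\begin{lem}\label{lem:real}
There are Borel maps $(s,a)\mapsto s\circ a$ and $(s,a)\mapsto r_0(s,a)\in[0,2B]$ on the block such that $s\circ a$ lies in the other player's cube and
\[
Q_\theta(s,a)=r_0(s,a)+\gamma V_\theta(s\circ a)\qquad\text{for every }\theta\in\Theta.
\]
\end{lem}

\begin{proof}
Call $s$ a \emph{$(c,\mu)$-state} if $V_\theta(s)=\mu[c]$ for all $\theta$. For each claim $c$:
\begin{enumerate}
\item[(i)] \pone{} owns a $(c,\mu)$-state for every $\mu\in[0,B_c+\omega]$;
\item[(ii)] \ptwo{} owns a $(c,\mu)$-state for every $\mu\in[0,\gamma^{-2n-1}B_c]$.
\end{enumerate}
For (i), use the patch of $\Name(c,1)$. There $\varphi^c_0=\varphi$ does not depend on $\theta$, so each point is a $(c,\mu)$-state for some $\mu$, and $\mu=B_c+\omega$ at the center. For (ii), use the ring of $\Test(c)$, where $\mu=\gamma^{-2n-1}B_c$ at $|x|=2$. In both cases $\mu$ varies continuously along a radius. At $|x|=3$ it equals $0$ if $c\ne\star$, and $B$ if $c=\star$. For $c=\star$, the remaining values in $[0,B)$ are taken by $Bw$ off the patches. Taking the first suitable point on a fixed segment makes these choices Borel in $\mu$.

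\emph{Moves of \pone.} All have $r_0=0$. Suppose that $s$ is the point $x$ in the core of $\Name(c,k)$, and that $[k,a]\varphi^c_{k-1}(x)\ne0$ for some $\theta$. Move to the point $x'$ of $\Chk(c,k,a)$, where $x'=x+au_k$ for a claim $c$ and $x'=x-au_k$ for $c=\diamond$. Then $[k,a]\varphi^c_k(x')=[k,a]\varphi^c_{k-1}(x)$ for all $\theta$. This quantity is nonzero for some $\theta$, so $x'$ lies in the core. The time increases by one, which gives the required identity. From the core of $\Wait(c)$, both actions move to the same point $x$ of $\Test(c)$.

For every other move of \pone, the term containing $\varphi$ is absent or vanishes for all $\theta$. Therefore $Q_\theta(s,a)=\mu[c]$ for a claim $c$ and some $0\le\mu\le\gamma^{-2n}B_c$; on the $\diamond$-patches, $\mu=0$. Move to the $(c,\mu/\gamma)$-state given by (ii).

\emph{Moves of \ptwo.} In the core of $\Chk(c,k,j)$ with $(c,k)\ne(\diamond,n)$, action $0$ has $r_0=0$. It moves to the same point $x$ of $\Name(c,k+1)$ if $k<n$, and of $\Wait(c)$ if $k=n$. In the core of $\Test(c)$, action $1$ has $r_0=\gamma^{-2n-1}B_c$ and moves to the same point $x$ of $\Name(\diamond,1)$. In both cases the identity follows from the stage formulas, using $\varphi^\diamond_0=\varphi^c_n$ in the second.

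Every other move of \ptwo{} has $Q_\theta(s,a)=r'+\mu[c']$ for a claim $c'$, with $r'\in[0,2B]$ and $\mu\ge0$ independent of $\theta$. The following table lists all cases.
\begin{center}
\begin{tabular}{lccl}
\toprule
location & action & $c'$ & upper bound on $\mu$\\
\midrule
patch of $\Chk(c,k,j)$ & 1 & $(k,j)$ & $\gamma^{-t}\omega$\\
ring of $\Chk(c,k,j)$, $c\ne\diamond$ & 0 & $c$ & $\gamma^{-t}B_c$\\
ring of $\Chk(\diamond,k,j)$ & 0 & $\star$ & $0$\\
core of $\Chk(\diamond,n,j)$, where $\varphi^\diamond_n=\varphi$ & 0 & $\star$ & $\gamma^{-t}\omega$\\
patch of $\Test(c)$ & 0 & $c$ & $\gamma^{-t}(B_c+\omega(1-\eta))$\\
ring of $\Test(c)$, or off the patches & 1 & $\star$ & $0$\\
off the patches & 0 & $\star$ & $B$\\
\bottomrule
\end{tabular}
\end{center}
Since $t\le T-1$ and $\omega\le B_{c'}$, \eqref{eq:room} gives $\mu/\gamma\le B_{c'}+\omega$ in each case. Set $r_0=r'$ and move to the $(c',\mu/\gamma)$-state given by (i).
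\end{proof}

\noindent{\bf Step 4. The games and their values.}
In block $i$, use the transitions of Lemma~\ref{lem:real} and the mean rewards $r_0(s,a)+E_{\theta^i}(s)$. They lie in $[0,4B]\subset[0,1/2]$. A state outside the blocks pays zero and moves to a fixed corner of $\mS$ owned by the other player; the corners lie outside the blocks. Property~\ref{p:hide} follows from Step~2.

Let $V$ equal $V_{\theta^i}$ on block $i$, and zero elsewhere. On block $i$, Lemma~\ref{lem:real} gives
\[
\mT V=\opt_aQ_{\theta^i}(\cdot,a)+E_{\theta^i}=V,
\]
and outside the blocks $\mT V=0=V$. By uniqueness of the bounded fixed point, $V^*=V$. The $(\star,B)$-state from (i) then gives Property~\ref{p:sep}.

\medskip\noindent{\bf Step 5. Smoothness.}
Write \eqref{eq:glue} as $f^{\rm bg}+\chi\cdot(\gamma^{-t}f-f^{\rm bg})$. On each patch, $\gamma^{-t}f-f^{\rm bg}$ is a constant in $[0,4\omega]$ plus a translate of $\varphi$ with coefficient in $[0,2\omega]$. For $c\ne\star$, this holds because $f^{\rm bg}=0$ and $B_c\le\omega$. For $c=\star$, the background equals the term of $f$ that contains $B$, and $(\gamma^{-t}-1)B\le\omega$ by \eqref{eq:room}.

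Each correction $\chi\cdot(\gamma^{-t}f-f^{\rm bg})$ therefore has H\"older norm at most $C\omega$ in the coordinate $x$. The background has norm at most $CB$ in the rescaled cube. By Appendix~\ref{app:facts}, the functions $V$, $Q(\cdot,0)$ and $Q(\cdot,1)$, assembled over all blocks and extended by zero, have norm at most $C\rho^{-\beta}(B+\omega n^{2\beta/d})$. They vanish near the boundary of every cube of side $\rho$. Finally, $Q^*(\cdot,a)=Q(\cdot,a)+V-\opt_{a'}Q(\cdot,a')$, and maxima and minima preserve Lipschitz bounds. This proves Property~\ref{p:smooth}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

If $|\mA|>2$, let the additional actions be copies of action $0$.

\begin{lem}\label{lem:info}
Let $\eps\le B/3$ and $\delta\le1/10$. Suppose that an algorithm with budget $N$ is $\eps$-accurate with probability at least $1-\delta$ on every game of Proposition~\ref{prop:games}. With exact rewards, $N\ge\frac45M2^n$. With rewards in $\{-1,1\}$,
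\[
N\ge\frac3{32}\cdot\frac{M2^n}{\Delta^2}\log\frac M\delta.
\]
\end{lem}

\begin{proof}
Let $\hat z_i=1$ if $\hat V>B/2$ at the state of block $i$ given by Property~\ref{p:sep}, and $\hat z_i=0$ otherwise. When the algorithm is accurate, $\hat z$ is the indicator vector of the blocks that have a secret.

\emph{Exact rewards.} Compare the game with no secrets to the game with one uniformly random secret in one uniformly random block. Use the same internal randomness in both runs. By Property~\ref{p:hide}, the runs differ with probability at most $N/(M2^n)$. If they agree, at least one is inaccurate. Thus $1-N/(M2^n)\le2\delta\le1/5$.

\emph{Random rewards.} Draw $(i,z)$ uniformly from the $M2^{M-1}$ pairs with $z\in\{0,1\}^M$ and $z_i=0$. Independently, draw uniform secrets $\vartheta^1,\dots,\vartheta^M\in\{0,1\}^n$. In the first experiment, block $i'$ has parameter $\vartheta^{i'}$ if $z_{i'}=1$, and $\bot$ otherwise. The second experiment is the same, except that block $i$ has parameter $\vartheta^i$. Let $P$ and $P'$ be the two joint laws of $(i,z,\vartheta)$ and the run of the algorithm.

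We have $P(\hat z=z)\ge1-\delta$. In the second experiment, the true indicator vector is $z'=z+e_i$. For fixed $z'$, the law of the run does not depend on $i$. The events $\{\hat z=z'-e_i\}$, over $i$ with $z'_i=1$, are disjoint errors, so their probabilities sum to at most $\delta$. Hence
\[
P'(\hat z=z)\le\frac{2^M\delta}{M2^{M-1}}=\frac{2\delta}M.
\]
By \eqref{eq:dp} and $M/\delta\ge10$,
\[
\KL(P\|P')\ge\tfrac9{10}\log\frac M{2\delta}-\log2\ge\tfrac14\log\frac M\delta.
\]

By the chain rule, $\KL(P\|P')$ is at most $\frac43\Delta^2$ times the expected number, under $P$, of queries to states of block $i$ with $E_{\vartheta^i}>0$. For fixed $z$, the law of the run under $P$ does not depend on $i$. The expected number of queries to block $i$ is therefore at most $2^MN/(M2^{M-1})=2N/M$. Under $P$, the secret $\vartheta^i$ is uniform and independent of $i$ and the run. By Property~\ref{p:hide}, each such query has $E_{\vartheta^i}>0$ with probability at most $2^{-n}$. Thus $\KL(P\|P')\le\frac83\Delta^2N/(M2^n)$, and the lemma follows.
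\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=3\eps$ and $\omega=Bn^{-2\beta/d}$. Property~\ref{p:smooth} gives $\|V^*\|_\beta\le C\eps\rho^{-\beta}$. Let $1/\rho$ be the largest even integer for which this bound is at most $L$. It is positive when $\eps/L$ is small enough, and then $M\asymp(L/\eps)^{d/\beta}$. Condition \eqref{eq:cond} becomes
\[
(8n+4)\,n^{2\beta/d}\big(2^{m+1}\sqrt d\,\big)^b\le H.
\]
Let $m$ be the largest positive integer that satisfies it; one exists for large $H$. Increasing $m$ by one multiplies the left side by a bounded factor, so the left side is $\asymp H$. Consequently,
\[
n\asymp\log H,\qquad 2^n\asymp\frac{H^{d/b}}{(\log H)^{(d+2\beta)/b}},\qquad \Delta\asymp\frac{\eps\log H}H.
\]
Substitute these into Lemma~\ref{lem:info}, and use $\log(M/\delta)\gtrsim\log(L/(\eps\delta))$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

We first show that, for $C_1$ large enough, the operator $\Pi$ of Section~\ref{sec:alg2} satisfies
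\begin{equation}\label{eq:Pi}
\|\Pi y\|_\infty\le\Big(1+\frac1{2H}\Big)\|y\|_\infty,\qquad \|\Pi V^*-V^*\|_\infty\le\frac\eps{8H}.
\end{equation}
The value $Iy(s)$ is a convex combination of the data at points within distance $\sqrt d/(m_1m_2)$ of $s$, and $I$ reproduces affine functions. For $\beta\le2$, this gives the first bound. Taylor expansion at $s$ then gives $\|IV^*-V^*\|_\infty\le CLm_1^{-\beta}m_2^{-b}$.

Now let $\beta>2$, and take all norms over one closed cell of side $1/m_1$. Every $C^2$ function $f$ satisfies $\|If-f\|_\infty\le C(m_1m_2)^{-2}\|D^2f\|_\infty$. Rescaling the cell to the unit cube shows that $\|D^2Py\|_\infty\le Cm_1^2\|y\|_\infty$. Hence
\[
\|Py-IPy\|_\infty\le Cm_2^{-2}\|y\|_\infty,
\]
which proves the first bound, since $m_2^2\ge C_1H$. Let $R$ be $V^*$ minus its Taylor polynomial of degree $\ell$ at a corner of the cell. Then $\|R\|_\infty\le CLm_1^{-\beta}$ and $\|D^2R\|_\infty\le CLm_1^{2-\beta}$. Since $\Pi$ reproduces that polynomial,
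\[
\|\Pi V^*-V^*\|_\infty\le\|IR-R\|_\infty+\|PR-IPR\|_\infty\le CLm_1^{-\beta}m_2^{-2}.
\]
In both ranges of $\beta$, the error is at most $C\eps/(C_1^2H)$. This proves \eqref{eq:Pi}.

By Hoeffding's inequality, $\lceil512H^2\eps^{-2}\log(2|X||\mA|/\delta)\rceil$ queries per pair give $|\hat r-r|\le\eps/(16H)$ on all of $X\times\mA$, with probability at least $1-\delta$. With exact rewards, one query per pair suffices. On this event,
\begin{align*}
\|V_t-V^*\|_\infty&\le\Big(1+\frac1{2H}\Big)\Big(\gamma\|V_{t-1}-V^*\|_\infty+\frac\eps{16H}\Big)+\frac\eps{8H}\\
&\le\Big(1-\frac1{2H}\Big)\|V_{t-1}-V^*\|_\infty+\frac\eps{4H}.
\end{align*}
Since $\|V^*\|_\infty\le H$, we get $\|V_t-V^*\|_\infty\le He^{-t/(2H)}+\eps/2$, which is at most $\eps$ at the last iteration. The query bounds follow from $|X|\lesssim G$.\qed

\section{Proof of Theorem~\ref{thm:one}}

In this appendix, constants may also depend on $L,\eps,\delta$ and $\nu$, and $H$ is large. We analyze the algorithm of Section~\ref{sec:alg1}.

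\begin{lem}\label{lem:list}
The list never has more than $CD^{|\mA|+1}$ entries.
\end{lem}

\begin{proof}
Suppose that a probe at $s$ is appended. Then $\sup(f-g)>\eps/2$, and $\Lambda_{s,a}(g)>-5\zeta$ for all $a$. By the choice of $s$, every action satisfies
\begin{equation}\label{eq:slack}
\Lambda_{s,a}(f)=\Lambda_{s,a}(g)+(f-g)(s)-\gamma(f-g)(s\circ a)\ge\frac\eps{2H}-6\zeta.
\end{equation}
The \emph{type} of an entry is the tuple formed by the cell of $s$ and the cells of its $|\mA|$ successors. There are at most $D^{|\mA|+1}$ types, so it suffices to bound the number of entries of one type by a constant.

Number the entries of one type in order of arrival. Let $\Lambda_{i,a}$ be the slacks of entry $i$, and let $f_i$ be the function chosen in its round. For $i<j$, Step~1 guarantees an action $a$ with $|\Lambda_{i,a}(f_j)|\le\zeta$. Color the pair $\{i,j\}$ by such an action. By Ramsey's theorem, it suffices to exclude $R=\lceil3(2\kappa+1)/\nu\rceil$ entries all of whose pairs have the same color $a$.

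Suppose that such entries exist, and renumber them $1,\dots,R$. Their slacks for action $a$ involve the same two cells, which may coincide. We can therefore write $\Lambda_{i,a}(\bar f_j)=\langle x_i,y_j\rangle$ with $x_i,y_j\in\R^{2\kappa+1}$ of norm at most $C$. Here $y_j$ consists of the coefficients of $\bar f_j$ on the two cells, followed by a $1$. Replacing $f_j$ by $\bar f_j$ changes a slack by at most $2\zeta$. With \eqref{eq:slack}, this gives
\[
|\langle x_i,y_j\rangle|\le3\zeta\quad(i<j),\qquad \langle x_j,y_j\rangle\ge\frac\eps{2H}-8\zeta\ge\frac\eps{4H}.
\]
We now use the determinant argument for the eluder dimension of linear classes \citep{russo2013}. Let $\Sigma_j=\zeta^2\,\mathrm{Id}+\sum_{i<j}x_ix_i^\top$. Since $R$ is a constant, $y_j^\top\Sigma_jy_j\le C\zeta^2$. By the Cauchy--Schwarz inequality,
\[
\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+x_j^\top\Sigma_j^{-1}x_j\ge\frac{\langle x_j,y_j\rangle^2}{y_j^\top\Sigma_jy_j}\gtrsim H^{2\nu}.
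\]
Hence $\det\Sigma_{R+1}/\det\Sigma_1\gtrsim H^{6(2\kappa+1)}$. But the eigenvalues of $\Sigma_{R+1}$ are at most $C$, so this ratio is at most $(C\zeta^{-2})^{2\kappa+1}\lesssim H^{4(2\kappa+1)}$. This is a contradiction for large $H$.
\end{proof}

\begin{lem}\label{lem:correct}
If all probes are accurate to $\zeta$, the output lies in $[V^*(s_0),V^*(s_0)+\eps]$.
\end{lem}

\begin{proof}
At every probe, the one-player Bellman equation gives $\Lambda_{s,a}(V^*)\ge-\zeta$ for all $a$, and $|\Lambda_{s,a}(V^*)|\le\zeta$ for some $a$. Thus $V^*$ is always feasible in Step~1, and $f(s_0)\ge V^*(s_0)$.

Suppose that the output exceeds $V^*(s_0)+\eps$. The value $f(s_0)$ never increases, so it exceeds $V^*(s_0)+\eps$ in every round. Let $U\subset\R^{\kappa D}$ be the cube of side $2\zeta/\kappa$ centered at the piecewise Taylor polynomial of $V^*$. Initially $U\subset K$, and each $g'\in U$ satisfies $\|g'-V^*\|_\infty\le2\zeta$. A cut in Step~2 keeps $U$, because
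\[
g'(s_0)\le V^*(s_0)+2\zeta\le f(s_0)-\eps/2\le g(s_0).
\]
A cut in Step~3 keeps $U$, because $\Lambda_{s,a}(g')\ge-5\zeta\ge\Lambda_{s,a}(g)$.

Both cutting functionals change when a constant is added to their argument. So each cut is along a hyperplane, and this hyperplane passes through the centroid. After $J$ cuts, Gr\"unbaum's inequality gives
\[
(2\zeta/\kappa)^{\kappa D}\le(1-1/e)^J(2L+2)^{\kappa D}.
\]
Since $1-1/e<e^{-1/3}$, this contradicts the choice of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Each completed round makes a cut or extends the list. By Lemma~\ref{lem:list}, which does not assume accurate probes, there are at most $J+CD^{|\mA|+1}\lesssim D^{|\mA|+1}\log H$ probes. Recall that $D\lesssim H^{(1+\nu)d/\beta}$. With exact rewards, a probe costs $|\mA|$ queries. With random rewards, Hoeffding's inequality and a union bound show that $CH^{2+2\nu}\log H$ fresh queries per probe make all probes accurate with probability at least $1-\delta$. Lemma~\ref{lem:correct} gives correctness. Since $\nu>0$ is arbitrary, the theorem follows.
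\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}

Apply Proposition~\ref{prop:games} with $b=2$, $\rho=1/2$, $B=1/8$ and $\omega=Be^{-\sqrt n}$. The resulting family is the same for all $\beta\ge2$. For each $k$, the quantity $e^{-\sqrt n}n^{2k/d}$ is bounded in $n$. Property~\ref{p:smooth}, together with $\|f\|_1\le\sqrt d\,\|f\|_2$, therefore gives $\|V^*\|_k\le L_k$ for numbers $L_k\ge1$ that depend only on $k$ and $d$.

Take the largest $m$ that satisfies \eqref{eq:cond}, which now reads $(8n+4)e^{\sqrt n}\,d\,4^{m+1}\le H$. Then $2^n=H^{d/2-o(1)}$ and $\Delta=H^{-1+o(1)}$. Lemma~\ref{lem:info} gives both two-player lower bounds, and Theorem~\ref{thm:upper} with $\beta=2$ gives the matching upper bounds.

The one-player upper bounds follow from Theorem~\ref{thm:one}, applied with $\beta=k$ and $L=L_k$ for arbitrarily large $k$. For the lower bounds, consider two one-player games with the same transitions, whose mean rewards are identically $0$ and $1/(8H)$. Their values are the constants $0$ and $1/8$, so an accurate algorithm must distinguish them. This gives $N_1^\ex\ge1$. With rewards in $\{-1,1\}$, each query contributes KL divergence at most $1/(48H^2)$, and \eqref{eq:dp} gives $N_1\gtrsim H^2$.\qed

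\end{document}
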